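# Saturation-Independent Tuning of the Conditioned Super-Twisting Controller—without and with Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditioned super-twisting controller and its proper implicit discretization are studied for an integrator with input bound $U$, subject to a disturbance with amplitude bound $W<U$ and slope bound $L>0$. The known tuning rule demands a gain $k_1$ that grows without bound as the actuator margin $U-W$ shrinks. This growth is shown to be unnecessary. For an integral gain $k_2>L$, the continuous-time loop converges in finite time for all $U>W$ if and only if $k_1$ exceeds a threshold, which is given by an explicit equation and is less than $\sqrt{2L}$. Above this threshold, the loop with sampling time $T$ has an ultimate error of order $T^2$ uniformly in $U$ and $W$; below it, it does not. The optimal error bound $LT^2$ is reached whenever $k_2>L$, $k_1\ge k_2/\sqrt{k_2-5L/9}$, and $U-W>\frac34LT$. If $W\ge2LT$, no gains with $k_2>L$ allow the constant $\frac34$ to be lowered.

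## 1 Introduction

The super-twisting controller (STC) of Levant (1993) rejects disturbances of bounded slope in finite time. Its tuning is well understood when the actuator is unconstrained. Seeber and Horn (2018) gave a necessary and sufficient stability criterion, and Fomichev and Vysotskiy (2023) derived a simpler form of it from the worst-case trajectory.

A saturating actuator causes windup of the controller's integrator. Behera et al. (2018) estimated the resulting domain of attraction, and Seeber and Horn (2019) studied a saturated variant of the controller. Seeber and Reichhartinger (2020) obtained the *conditioned* STC from the anti-windup technique of Hanus et al. (1987), and Yang et al. (2022) discretized it semi-implicitly. Following work on the unconstrained case by Brogliato et al. (2020) and Andritsch et al. (2024), Seeber and Andritsch (2025) found an implicit discretization of the conditioned STC with optimal worst-case accuracy. Zapf et al. (2026) extended that approach to relative degree two, without input constraints.

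The guarantee of Seeber and Andritsch (2025) has two restrictions. The required gain tends to infinity as the actuator margin approaches its least allowed value, and that value itself grows with the integral gain. This raises the question of whether the conditioned STC can be tuned without knowing the actuator bound and the disturbance amplitude, and how much margin it really needs.

The present paper determines exactly which gains work for every margin in continuous time. The same threshold is shown to govern second-order accuracy of the implicit discretization, except possibly at the threshold itself. For optimal accuracy, a gain condition involving only the slope bound is proven, together with the sharp margin. The continuous-time analysis adapts the majorant curves of Levant (1993, 1998) and of the two criteria above. The new element is a worst-case trajectory along which the actuator saturates.

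Section 2 states the problem. Sections 3 and 4 contain the results without and with sampling, and Section 5 proves the theorems. Section 6 compares the conditions numerically, and Section 7 concludes. Propositions and lemmas are proven in Appendix A.

**Notation:** $y_+=\max\{y,0\}$, $\lfloor y\rceil^{1/2}=|y|^{1/2}\operatorname{sign}(y)$, and $\operatorname{sat}_M$ is the projection onto $[-M,M]$. Discontinuous differential equations are understood in the sense of Filippov.

## 2 Motivation and Problem Statement

### 2.1 Conditioned Super-Twisting Control

Consider the plant
$$\dot x=u+w,\qquad |u|\le U.\tag{1}$$
A disturbance $w$ is *admissible* if it is Lipschitz continuous with constant $L$ and $|w|\le W$. Throughout, $U>W\ge0$, $k_1>0$, and $k_2>L>0$ are assumed, and $\gamma=k_2-L$. The conditioned STC is
$$u=\operatorname{sat}_U\big(v-k_1\lfloor x\rceil^{1/2}\big),\qquad \dot v=-k_2\operatorname{sign}(v-u).\tag{2}$$

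With sampling, $u(t)=u_k$ on $[kT,(k+1)T)$. Let $w_k$ be the mean of $w$ over this interval and $x_k=x(kT)$, so that $x_{k+1}=x_k+T(u_k+w_k)$. The implicit conditioned STC (Seeber and Andritsch, 2025, Theorem 4.1) may be written as
$$u_k=\operatorname{sat}_U\big(v_k-\varphi(x_k)\big),\qquad v_{k+1}=v_k-\operatorname{sat}_{k_2T}\Big(\frac{v_k-u_k}{2}\Big).\tag{3}$$
Here, $\varphi$ is odd, $\varphi(x)=2x/T$ for $0\le x\le k_2T^2$, and $\varphi(x)=2k_2T+k_1r$ for $x=r^2+k_1Tr+k_2T^2$ with $r>0$.

### 2.2 State-of-the-Art Conditions

The sampled loop is said to *attain optimal accuracy* if, for every initial state and admissible disturbance,
$$v_k=-w_{k-2},\qquad x_k=T(w_{k-1}-w_{k-2}),\qquad |x(t)|\le LT^2\tag{4}$$
hold after a finite time. Seeber and Andritsch (2025) show that no causal controller has a smaller worst-case bound when $W\ge\frac32LT$. Without saturation, they prove (4) for $k_1>\sqrt{k_2+L}$. With saturation, they require
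$$U>W+k_2T,\qquad k_1>\sqrt{2k_2\,\frac{U+W}{U-W-k_2T}}.\tag{5}$$
The continuous-time condition of Seeber and Reichhartinger (2020) has a similar form.

Condition (5) is obtained from an invariant set on which the saturation is inactive. The analysis below instead lets the actuator saturate repeatedly and bounds the effect from one zero crossing to the next. The aim is a gain condition free of $U$ and $W$, and a margin condition free of the gains.

## 3 Exact Gain Threshold without Sampling

Consider the scalar equations
$$\dot\zeta=1-\gamma t-k_1\sqrt\zeta,\qquad \dot\xi=1-Lt-\big(k_2t-k_1\sqrt\xi\big)_+,\tag{6}$$
with $\zeta(0)=\xi(0)=0$. Let $t_A$ and $t_B$ be the first zeros of $\dot\zeta$ and $\dot\xi$, and define
$$A=\zeta(t_A),\qquad B=\xi(t_B),\qquad \rho=\sqrt{A/B}.$$

**Proposition 3.1.** *The solutions $\zeta$ and $\xi$ are unique and concave up to $t_A$ and $t_B$, and $\rho$ is strictly decreasing in $k_1$. For $k_1\le\sqrt{2L}$,*
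$$\rho=\frac{2k_2^2+k_1^2L}{2k_1^2k_2}\exp\left(-\int_0^1\frac{2\gamma\omega\,d\omega}{k_1^2(1-\omega)+2\gamma\omega^2}-\int_0^{p_*}\frac{p\,dp}{p^2-k_1p+2(k_2+L)}\right)\tag{7}$$
*with $p_*=\frac{k_2}{k_1}-\frac{k_1L}{2k_2}$. The equation $\rho=1$ has a unique solution $k_1=\kappa(k_2,L)$. It satisfies $0<\kappa<\sqrt{2L}$, and $\kappa\to\sqrt{2L}$ as $k_2\downarrow L$.*

**Theorem 3.2.** *Let $k_2>L>0$ and consider the closed loop (1), (2).*

*(a) If $k_1>\kappa$, then for all $U>W$ and all admissible disturbances, every solution satisfies $x=0$ and $v=-w$ after a finite time.*

*(b) If $k_1\le\kappa$, then there exist $U>W$, an admissible disturbance, and a periodic solution with $x\not\equiv0$.*

The proof is given in Section 5.1.

**Remark 3.3.** In particular, $k_1\ge\sqrt{2L}$ and $k_2>L$ suffice for every margin. The constant $\sqrt2$ is the least one that works for all $k_2>L$.

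**Remark 3.4.** Replacing the positive part in (6) by its argument gives the worst-case trajectory of the unconstrained STC. This strictly increases $B$, so $\kappa$ is strictly larger than the unconstrained threshold. Saturation thus costs some gain, but only a bounded amount.

## 4 Gain and Margin Conditions with Sampling

The two theorems of this section are proven in Section 5.2. The first concerns the order of accuracy.

**Theorem 4.1.** *Let $k_2>L>0$ and consider the closed loop (1), (3).*

*(a) If $k_1>\kappa$, then there is a constant $C$, depending only on $k_1,k_2,L$, with the following property. For all $T>0$, all $U>W$, and all admissible disturbances, every solution satisfies $|x(t)|\le CT^2$ after a finite time.*

*(b) If $k_1<\kappa$, then there is $c>0$ such that, for arbitrarily small $T$, some $U>W$ and some admissible disturbance yield a periodic solution with $\max_k|x_k|\ge c$.*

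The second concerns the optimal constant.

**Theorem 4.2.** *Let $L,T>0$. The closed loop (1), (3) attains optimal accuracy if*
$$k_2>L,\qquad k_1\ge\frac{k_2}{\sqrt{k_2-\frac59L}},\qquad U>W+\tfrac34LT.\tag{8}$$

**Remark 4.3.** The condition on $k_1$ holds whenever $k_1^2\ge\max\{k_2+L,\frac94L\}$. Hence the unconstrained rule $k_1>\sqrt{k_2+L}$ remains valid if $k_2\ge\frac54L$. The gains $k_1=1.5\sqrt L$, $k_2=1.1L$ of Levant (1998) are also covered. Moreover, (5) implies (8) if $k_2\ge\frac{10}9L$ or $W\ge U/17$.

The margin in (8) is sharp, whatever the gains.

**Proposition 4.4.** *Let $k_1>0$, $k_2>L$, $W\ge2LT$, and $W<U<W+\frac34LT$. Then some admissible disturbance yields a periodic solution of (1), (3) with $\max_k|x_k|>LT^2$.*

The unconstrained rule alone does not ensure optimal accuracy, even with a much larger margin.

**Proposition 4.5.** *For all $L,T>0$ and every positive integer $M$, there exist $k_2>L$, $k_1>\sqrt{k_2+L}$, bounds with $U\ge W+Mk_2T$, and an admissible disturbance such that (1), (3) has a periodic solution with $\max_k|x_k|\ge MLT^2$.*

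**Remark 4.6.** The gains in Proposition 4.5 work with saturation alone, by Remark 3.3, and with sampling alone, by Section 2.2. The oscillation needs both.

## 5 Stability Analysis

Both closed loops are symmetric under a change of sign, so it suffices to study positive excursions. Define
$$b=U+v,\qquad d=U-w\ge U-W.$$
For $P,Q>0$, the concave functions $\zeta_P(t)=P^2\zeta(\min\{t/P,t_A\})$ and $\xi_Q(t)=Q^2\xi(t/Q)$ have the maxima $AP^2$ and $BQ^2$. They satisfy
$$\dot\zeta_P=\big(P-\gamma t-k_1\sqrt{\zeta_P}\big)_+,\qquad \dot\xi_Q=Q-Lt-\big(k_2t-k_1\sqrt{\xi_Q}\big)_+\tag{9}$$
for $t\ge0$ and $0\le t\le Qt_B$, respectively.

### 5.1 Continuous-Time Control

For $|v|>U$, (2) gives $\dot v=-k_2\operatorname{sign}(v)$. Thus $|v|\le U$ holds after a finite time and is assumed from now on. While $x>0$,
$$\dot x=(b-k_1\sqrt x)_+-d,\tag{10}$$
and $b$ decreases at the rate $k_2$ until it is zero, where it remains. Consequently, $x$ always returns to zero. At a zero of $x$, its continuous derivative equals $q=v+w=b-d$.

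**Lemma 5.1.** *Let $x>0$ on $(t_0,t_1)$ and $x(t_0)=x(t_1)=0$. Then $P=q(t_0)>0$ and $0\le-q(t_1)\le\rho P$. If $P\le U-W$, then $t_1-t_0\le2P/\gamma$.*

*Proof of Theorem 3.2.* (a) Here $\rho<1$. Every zero of $x$ with $q\ne0$ starts an excursion. By Lemma 5.1, the values of $|q|$ at successive zeros decay geometrically and the durations are summable. Hence $x=q=0$ at some finite time $t^*$.

A later excursion would start with $q\ne0$. It would therefore be immediately preceded by another excursion, which again starts with $q\ne0$ and thus after $t^*$. Repeating this step multiplies $|q|$ by at least $1/\rho$ each time, contradicting $|q|\le2U$.

(b) Here $\rho\ge1$, whereas $\rho<1$ if $L$ is replaced by $k_1^2/2$. By continuity of (7), $L$ may be reduced so that $A=B$ and $k_1^2<2L$. Let $\tau=t_A+t_B$ and $U=k_2\tau/2$. As shown in Appendix A.1, the positive part in (6) is positive at $t_B$, so
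$$d_*:=1-Lt_B=k_2t_B-k_1\sqrt B>0.$$
On $[0,\tau]$, define
$$b(t)=k_2(\tau-t),\qquad d(t)=d_*+L|t-t_A|,\qquad x(t)=\begin{cases}\zeta(t)&t\le t_A\\ \xi(\tau-t)&t\ge t_A.\end{cases}$$
For $t\ge t_A$, one has $d=1-L(\tau-t)$, and (10) follows from (6). Since $q(t_A)=k_1\sqrt B=1-\gamma t_A$, one has $q=1-\gamma t$ for $t\le t_A$. There, $b-k_1\sqrt x=\dot\zeta+d>0$, and (10) holds as well.

Furthermore, $v(0)=U=-v(\tau)$ and $w(0)=1-U=-w(\tau)$. As $w$ is concave on $[0,\tau]$, it satisfies $|w|\le W:=U-d_*$. Continuing $x,v,w$ with alternating signs gives the periodic solution. ∎

### 5.2 Sampled Control

By scaling time and signals, let $T=1$. Following Seeber and Andritsch (2025), use the variables
$$z_k=x_k-v_k-w_{k-1},\qquad q_k=v_k+w_{k-2}=b_k-d_{k-2},$$
where $b_k=U+v_k$ and $d_k=U-w_k$. Define also
$$\theta(b)=\max\{b-k_2,\,b/2\},\qquad c_k=(b_k-k_2)_+,\qquad \sigma_k^\pm=\min\{k_2,(U\pm v_k)/2\}.$$

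**Lemma 5.2.** *The bound $|v_k|\le U$ is reached in finite time and then maintained. When it holds, the following is true.*

*(a) If $-\sigma_k^-\le x_k\le\sigma_k^+$, then $u_k=v_k-2x_k$, $b_{k+1}=b_k-x_k\ge\theta(b_k)$, $z_{k+1}=0$, and $q_{k+1}=-z_k$.*

*(b) If $x_k\ge\sigma_k^+$, then $b_{k+1}=\theta(b_k)$, $z_{k+1}\ge0$, and*
$$z_{k+1}+\min\big\{k_1\sqrt{(z_{k+1})_+},\,c_{k+1}\big\}=z_k+q_{k+1}=x_k-\sigma_k^+.\tag{11}$$
*If also $b_k\le2k_2$, then $u_k=-U$. The case $x_k\le-\sigma_k^-$ is symmetric.*

Only times with $|v_k|\le U$ are considered below. After a shift of the index, a *positive run* is a stretch with
$$z_0\le0,\qquad z_1,\dots,z_N>0,\qquad z_{N+1}\le0.$$
Its *amplitude* is $Y=q_0$. Negative runs are defined symmetrically and have the amplitude $-q_0$.

**Lemma 5.3.** *The sequence $z_k$ cannot remain positive forever. If a positive run is followed by a run of amplitude $Y'>0$, then some $m\in\{1,\dots,N\}$ satisfies*
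$$z_m\ge Y',\qquad d_{m-1}\ge Y'+\beta,\qquad\text{where }\beta=\theta(b_m).\tag{12}$$

The next lemma contains the main estimates. A further scaling allows $L=1$ to be assumed.

**Lemma 5.4.** *Let $L=1$. Consider a run of amplitude $Y$, and let $Y'$ be the amplitude of the next run, if there is one.*

*(a) With $P=Y_++2+k_1^2$, one has $|x_k|\le AP^2+2P$ for $0\le k<N$. Moreover, $Y'\le\rho Y_++C_1$, where $C_1>0$ depends only on $k_1,k_2$.*

*(b) If (8) holds, then $Y>0$ and $Y'\le Y-\varepsilon_0$, where $\varepsilon_0>0$ depends only on $k_2$ and $U-W$.*

Periodic solutions are obtained as follows.

**Lemma 5.5.** *Let $b_0>0$, $b_k=\theta(b_{k-1})$ for $1\le k\le N$, and $U=(b_0+b_N)/2$. Let $w$ be admissible with $w(t+N)=-w(t)$, and suppose that $q_1\ge\dots\ge q_N$. Define $z_k$ by $z_0=0$ and the first equality in (11). If $z_N=0$, then these sequences belong to a solution of (1), (3) with $x_{k+N}=-x_k$.*

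*Proof of Theorem 4.1.* (a) Let $T=L=1$. For every sufficiently large $k$, either $z_{k+1}=0$ and $|x_k|\le k_2$, or $k+1$ belongs to a run. If there are infinitely many runs, Lemma 5.4(a) shows that their amplitudes are eventually below $1+C_1/(1-\rho)$. The same lemma then bounds $|x_k|$ in terms of $k_1,k_2$ alone. Between samples, $|\ddot x|\le1$ adds at most $\frac18$. Undoing the scaling gives the claim.

(b) Let $\bar x,\bar v,\bar w$ be the solution from the proof of Theorem 3.2(b) for the gain $\kappa$, with half period $\tau$. In unscaled variables, apply Lemma 5.5 with
$$T=\tau/N,\qquad b_k=k_2(\tau-kT+T),\qquad w=\ell\bar w,\quad \ell\in[0,1].$$
Then $U=k_2\tau/2+k_2T$, $v_k=\bar v(kT)$, and $q_k$ decreases. Recursion (11) is an implicit Euler scheme for
$$\dot z=\bar v+\ell\bar w-\min\{k_1\sqrt{z_+},\,k_2(\tau-t)\},\qquad z(0)=0.$$
The right-hand side is bounded, continuous, and nonincreasing in $z$. Solutions are thus unique, and by the Arzelà–Ascoli theorem the scheme converges uniformly in $t$ and $\ell$ as $N\to\infty$.

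For $\ell=0$, one has $z(\tau)<\int_0^\tau\bar v\,dt=0$. For $\ell=1$, the function $\bar x$ solves the same equation with $\kappa$ in place of $k_1<\kappa$. The difference $\Delta=z-\bar x\ge0$ hence becomes positive during the unsaturated rise of $\bar x$. It satisfies $\dot\Delta\ge-k_1\Delta/(2\sqrt{\bar x})$, and $1/\sqrt{\bar x}$ is integrable, so $z(\tau)>0$.

For every large $N$, some $\ell$ therefore gives $z_N=0$ and a periodic solution. Finally, $\dot z(0)>0$ for every $\ell\in[0,1]$, so $\max_tz(t)$ has a positive lower bound independent of $\ell$. The claim follows from $x_k\ge z_{k+1}$. ∎

*Proof of Theorem 4.2.* Let $T=L=1$. By Lemmas 5.3 and 5.4(b), there are finitely many runs, each of finite length. Thus $z_k=0$ eventually, and Lemma 5.2(a) gives $q_k=0$ and $u_k=-x_k-w_{k-1}$. This proves the identities in (4). For $s\in[0,1]$,
$$|x(k+s)|=\Big|(1-s)x_k+\int_0^s\big(w(k+t)-w_{k-1}\big)dt\Big|\le1-s+\frac{s+s^2}{2}\le1.\qquad∎$$

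## 6 Numerical Comparison

The table evaluates (5) and (8) for the data $L=5$, $W=0.25$, $T=0.01$, $k_2=10$ used by Seeber and Andritsch (2025). It lists the approximate lower bounds on $k_1$.

| $U$ | 1.5 | 0.4 | 0.36 | 0.29 |
|---|---|---|---|---|
| Condition (5) | 5.5 | 16.1 | 34.9 | not applicable |
| Condition (8) | 3.7 | 3.7 | 3.7 | 3.7 |

For these data, Proposition 4.4 rules out optimal accuracy for $0.25<U<0.2875$. For the common choice $k_2=1.1L$, formula (7) gives $\kappa\approx1.15\sqrt L$.

## 7 Conclusion

The conditioned super-twisting controller can be tuned from the slope bound of the disturbance alone. For $k_2>L$, the exact gain threshold for arbitrary actuator margins was found, and it was shown to govern second-order accuracy of the implicit discretization as well. Optimal accuracy was established under an explicit gain condition for all margins above $\frac34LT$, which is sharp for $W\ge2LT$. That gain condition is only sufficient. The exact gain region for optimal accuracy remains open, as do the sampled boundary cases $k_1=\kappa$ and $U-W=\frac34LT$.

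## A Proofs

### A.1 Proof of Proposition 3.1

The equation for $\zeta$ is nonincreasing in $\zeta$, which gives uniqueness, and $\ddot\zeta<0$ while $\dot\zeta>0$. The ratio $\omega=k_1\sqrt\zeta/(1-\gamma t)$ increases from $0$ to $1$, with
$$\frac{d\ln(1-\gamma t)}{d\omega}=-\frac{2\gamma\omega}{k_1^2(1-\omega)+2\gamma\omega^2}.$$
Hence $k_1\sqrt A=1-\gamma t_A=e^{-I}$, where $I$ is the first integral in (7).

Since $\dot\xi(0)=1$, the positive part in (6) vanishes initially, and $\xi=t-Lt^2/2$. Uniqueness then follows from local Lipschitz continuity. If $k_1^2L\ge2k_2^2$, this formula holds up to $t_B=1/L$. Otherwise, it holds until
$$\sqrt\xi=\frac{2k_1k_2}{2k_2^2+k_1^2L},\qquad p:=\frac{\dot\xi}{\sqrt\xi}=p_*>0.$$
From then on, $k_2t-k_1\sqrt\xi$ has the derivative $k_2-k_1p/2$, which is positive while $p\le p_*$. Thus $\dot\xi$ and $p$ decrease, and the positive part is positive up to $t_B$. Integrating
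$$\frac{d\ln\sqrt\xi}{dp}=-\frac{p}{p^2-k_1p+2(k_2+L)}$$
yields (7).

By the comparison principle for (9), $B$ is nondecreasing and $A$ is nonincreasing in $k_1$. If a larger gain gave the same $A$, its peak time $t_A'=(1-k_1'\sqrt A)/\gamma$ would be less than $t_A$. This leads to the contradiction $A\le\zeta(t_A')<A$. So $\rho$ is strictly decreasing.

Let $k_1^2=2L$. On $[0,1/k_2]$, the function $\pi(t)=t-k_2t^2/2$ satisfies $k_1\sqrt\pi\ge Lt$. It is therefore a subsolution of the equation for $\xi$, and it lies below $\xi$ initially. Hence $B\ge1/(2k_2)$. On the other hand,
$$A<\int_0^{t_A}(1-\gamma t)\,dt=\frac{1-k_1^2A}{2\gamma}$$
gives $A<1/(2k_2)$, so $\rho<1$. As $k_1\to0$, (6) gives $\rho^2\to(k_2+L)/\gamma>1$. Thus $\kappa\in(0,\sqrt{2L})$ exists.

Finally, fix $k_1<\sqrt{2L}$ and let $k_2\downarrow L$. Then $I\to0$ and $A\to1/k_1^2$, while $B\le1/(2L)$. Hence $\rho>1$ eventually, which proves the limit of $\kappa$. ∎

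### A.2 Proof of Lemma 5.1

Let $t_0=0$. One has $q\le P-\gamma t$ while $b>0$, and $q\le W-U$ afterwards. Since $\dot x\le q$, the claims $P>0$ and $t_1\le2P/\gamma$ follow. By (10), $\dot x>0$ requires $b>k_1\sqrt x$, so $\dot x\le(P-\gamma t-k_1\sqrt x)_+$. Comparison with (9) gives $x\le AP^2$.

Let $Q=-q(t_1)=-\dot x(t_1)\ge0$, and assume $Q>0$. Put $X(s)=x(t_1-s)$ and $\beta=b(t_1)\ge0$. From $d(t_1-s)\ge Q+\beta-Ls$ and $b(t_1-s)\le\beta+k_2s$,
$$X'\ge Q+\beta-Ls-\big(\beta+k_2s-k_1\sqrt X\big)_+\ge Q-Ls-\big(k_2s-k_1\sqrt X\big)_+.$$
Since $X'(0)=Q$, the last positive part vanishes for small $s$, and $X\ge\xi_Q$ there. The comparison principle extends this inequality to $s=Qt_B$, and $X$ cannot vanish earlier. Hence $BQ^2\le AP^2$. ∎

### A.3 Proof of Lemma 5.2

By (3), $v_{k+1}$ lies between $v_k$ and $u_k$. Hence $[-U,U]$ is invariant and cannot be jumped over. If $v_k>U$ for all $k$, then $v_k$ decreases to $U$ and $u_k\to U$. This gives $x_k\to\infty$ and thus $u_k=-U$ eventually, a contradiction. The case $v_k<-U$ is symmetric.

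Item (a) follows by substitution, using $z_{k+1}=x_k+u_k-v_{k+1}$.

For item (b), first let $b_k\le2k_2$. Then $\varphi(x_k)\ge b_k$, so $u_k=-U$, $b_{k+1}=b_k/2$, $c_{k+1}=0$, and $z_{k+1}=x_k-b_k/2$.

If $b_k>2k_2$, write $x_k=r^2+k_1r+k_2$ with $r\ge0$. Then $v_k-u_k=\min\{b_k,2k_2+k_1r\}\ge2k_2$. Thus $b_{k+1}=b_k-k_2$ and
$$z_{k+1}=\max\{r^2,\ x_k-k_2-c_{k+1}\}.$$
This is the solution of $z+\min\{k_1\sqrt z,c_{k+1}\}=x_k-k_2$. In both cases, $v_{k+1}=v_k-\sigma_k^+$ gives $x_k-\sigma_k^+=z_k+q_{k+1}$. ∎

### A.4 Proof of Lemma 5.3

If $z_k$ remained positive, then $b_k\to0$. By (11), $z_k-z_{k-1}\le q_k\le b_k-(U-W)$, a contradiction.

If $z_{N+1}<0$, then $Y'=-q_N$. By (11), $z_{N-1}\ge z_N+Y'>0$, so $N\ge2$. Since $d_{N-2}=b_N+Y'$, the index $m=N-1$ satisfies (12).

If $z_{N+1}=0$, then $q_{N+1}=-z_N$. Further zeros of $z$ give $q=0$, so $Y'>0$ forces $z_{N+2}<0$ and $Y'=z_N$. Then $d_{N-1}=b_{N+1}+Y'\ge\theta(b_N)+Y'$, and $m=N$ satisfies (12). ∎

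### A.5 Proof of Lemma 5.4(a)

Consider a positive run and $0\le k<N$. By (11), $0<z_{k+1}\le x_k$. An increase of $x_k$ requires $u_k>-U$ and hence $b_k>2k_2$. In that case, $b_k=b_0-kk_2$ and $b_k-d_k\le Y+2-\gamma k$. Also, $\varphi(x)\ge k_1\sqrt x-k_1^2$ for $x\ge k_2$. Therefore,
$$x_0\le P,\qquad x_{k+1}-x_k\le\big(P-\gamma k-k_1\sqrt{x_k}\big)_+.$$
This implies $x_{k+1}\le\zeta_P(k)+2P$ by induction. The bound is immediate if $k=0$ or $x_k\le\zeta_P(k)$. Otherwise, (9) and concavity give $x_{k+1}-x_k\le\dot\zeta_P(k)\le\zeta_P(k)-\zeta_P(k-1)$. This proves the first claim.

Now assume $Q=Y'-k_2>0$. Take $m$ from (12) and put $Z_l=z_{m+1-l}$. For $k=m+1-l\ge1$, one has $d_{k-2}\ge Y'+\beta-l$, $b_k\le\beta+lk_2$, and $c_k\ge b_k-k_2$. Thus (11) yields
$$Z_1\ge Q,\qquad Z_{l+1}\ge Z_l+Q-l-\big(k_2l-k_1\sqrt{Z_l}\big)_+.$$
The right-hand side increases with $Z_l$. By induction and concavity, all integers $0\le l\le Qt_B$ satisfy
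$$Z_{l+1}\ge\xi_Q(l)+\dot\xi_Q(l)\ge\xi_Q(\min\{l+1,Qt_B\})>0,$$
where positivity keeps the index inside the run. Hence $BQ^2\le AP^2+2P$, which gives $Y'\le k_2+\rho(P+1/A)$. This bound is trivial if $Q\le0$. ∎

### A.6 Proof of Lemma 5.4(b)

Put $\mu=U-W-\frac34>0$, $y=Y-\gamma$, and $\alpha=k_2-\frac59$. By (8), $k_2^2/k_1^2\le\alpha$.

*Step 1: Disturbance estimates.* The slope bound gives $d_{k-1}\le d(k)+\frac12$. Using the slope bound on the first half of $[k,k+1]$ and the amplitude bound on the second half gives $2d_k\ge d(k)-\frac14+U-W$. Hence
$$d_{k-1}\le\min\{d_k+1,\ 2d_k-\mu\}.\tag{13}$$
Next, let $D\le d_{m-1}$, let $n$ be a positive integer, and let $t\in[1,n]$ be real. Integrate $d(m-1-s)\ge D-\frac12-s$ over $s\in[0,t-1]$, and use $d\ge\frac34$ for $s\in[t-1,n-1]$. This gives
$$D+\sum_{l=1}^{n-1}d_{m-1-l}\ge tD-\frac{t(t-1)}2+\frac34(n-t).\tag{14}$$

By (11) and (13), $0<z_1\le q_1\le\max\{Y-\gamma,(Y-\mu)/2\}$. So every run has an amplitude above $\min\{\gamma,\mu\}>0$, and (12) applies.

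*Step 2: The final saturated stretch.* Let $\tilde c_k=c_k-(\beta-k_2)_+$ for $0\le k\le m$. These numbers are nonnegative and nonincreasing in $k$. If $k\ge1$ and $c_k>0$, then $b_k=b_0-kk_2$, so $q_k\le y$.

Let $j$ be the largest index in $\{1,\dots,m\}$ with $k_1\sqrt{z_j}\le\min\{y,\tilde c_j\}$, or $j=0$ if there is none. Put
$$n=m+1-j,\qquad r=\min\{y,\tilde c_j\}/k_2.$$
Then $z_j\le\alpha r^2$.

Suppose that $y>0$. The indices $k\ge1$ with $\tilde c_k\ge y$ form an initial segment. On it, $k_1\sqrt{z_k}\le y$, because at a first violation (11) would give $z_k\le z_{k-1}$. Therefore,
$$\tilde c_k<y\quad\text{and}\quad\tilde c_k<k_1\sqrt{z_k}\qquad\text{for }j<k\le m.\tag{15}$$
If $y\le0$, then $q_1>0$ forces $c_1=0$. Then $j=0$, and the second inequality in (15) still holds.

*Step 3: The case $\beta\ge k_2$.* Here $c_1>0$, so $y>0$. Moreover, $\tilde c_k=b_k-\beta=(m+1-k)k_2$, and (15) gives $n-1\le r\le n$. For $j<k\le m$, (11), (12), and (15) give
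$$z_{k-1}-z_k\ge d_{k-2}-\beta\ge Y'-(m+1-k).$$
Summation yields $\alpha r^2\ge z_j\ge nY'-n(n-1)/2$. Thus $Y'\le(\alpha+\frac12)r\le k_2r\le Y-\gamma$.

From now on, let $\beta<k_2$, so that $\tilde c_k=c_k$ and $b_m=2\beta$. Since $b_k-c_k=b_{k-1}-b_k$, summing (11) gives
$$z_m=z_j+b_j-b_m-\sum_{k=j-1}^{m-2}d_k.\tag{16}$$

*Step 4: The cases $j=0$ and $r\le1$.* Let $\nu=m-j$ and $p\ge(q_j)_+$. If $\nu\ge1$, a convex combination of the two bounds in (13) gives $(1-2^{-\nu})d_{j-2}-d_{j-1}\le1-2^{1-\nu}$. With $b_m\ge2^{-\nu}b_j$ and $b_j=q_j+d_{j-2}$, (16) implies
$$z_m-z_j\le(1-2^{-\nu})p+1-2^{1-\nu}-\tfrac34(\nu-1)\le p-\tfrac12\min\{p,1\}.$$
The last inequality is checked separately for $\nu=1$, $\nu=2$, and $\nu\ge3$. The resulting bound on $z_m-z_j$ is trivial for $\nu=0$.

If $j=0$, take $p=Y$ to obtain $Y'\le Y-\frac12\min\{\gamma,\mu,1\}$. If $j\ge1$ and $r\le1$, take $p=y\ge r$ to obtain
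$$Y'\le\big(\gamma+\tfrac49\big)r^2+y-\frac r2\le Y-\gamma(1-r)-\frac r{18}\le Y-\min\Big\{\gamma,\frac1{18}\Big\}.$$

*Step 5: The case $j\ge1$ and $r>1$.* Put $s=c_j/k_2$, $\eta=n-s$, and $h=\beta/k_2\in(0,1)$. Since $c_j>k_2>c_m$, one has $n\ge2$. By (15), $c_j-k_2=c_{j+1}<y$, so $r\le s<r+1$.

The number $\beta$ arises from $b_j=k_2(1+s)$ by applying $\theta$ exactly $n$ times. Use $\theta(b)\ge b-k_2$ for the first $n-i$ applications and $\theta(b)\ge b/2$ for the last $i$. This gives $\eta-1\ge i-2^ih$ for $i\le n$. With $\epsilon=\frac12-h$, the cases $i=1,2,3$ read
$$\eta-1\ge2\epsilon,\qquad\eta-1\ge4\epsilon,\qquad\eta-1\ge8\epsilon-1.\tag{17}$$
The third is used only for $\epsilon\ge\frac14$, where the second ensures $n>3$.

Choose $t=r+e$ with $e=2(1-h)/(r+1)$. Then $e\le1-h$, and (17) gives $1\le t\le n$. Combine (12), (16), and (14) with $D=Y'+\beta$. The coefficient of $s$ in the result is $\frac34-k_2<0$, so $s$ may be replaced by $r+1$:
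$$\alpha r^2\ge z_j\ge tY'+k_2h(1+t)-\frac{t(t-1)}2+\frac34(1+\eta-e)-k_2(r+2).$$
Together with $Y\ge k_2(r+1)-1$, this yields
$$t(Y-Y')\ge k_2h(t-1)+\frac59r^2-\frac{t(t+1)}2+\frac34(1+\eta-e).$$
Replace $k_2$ by $1$, expand, and use $h-\frac14-\frac e2\ge-\frac32\epsilon$ to obtain
$$\begin{aligned}t(Y-Y')&\ge\frac{r^2}{18}-\epsilon(r+1)+\frac34(\eta-1)+e\Big(h-\frac14-\frac e2\Big)\\&\ge\frac{r^2}{18}-\epsilon(r+1)-\frac{3\epsilon(1+2\epsilon)}{2(r+1)}+\frac34(\eta-1).\end{aligned}$$

For $\epsilon\le0$, the first bound in (17) makes this at least $r^2/18$. On $[0,\frac14]$ and $[\frac14,\frac12]$, insert the second and third bound, respectively. The resulting expressions are concave in $\epsilon$, so only $\epsilon=0,\frac14,\frac12$ need to be checked. The values there are
$$\frac{r^2}{18},\qquad\frac{r(8r^2-28r+27)+9(r-1)}{144(r+1)},\qquad\frac{r(2r^2-16r+45)+9}{36(r+1)}.$$
Both quadratics have negative discriminants. All three values are thus positive for $r\ge1$ and grow quadratically, so they exceed $c(r+1)$ for an absolute constant $c>0$. Since $t\le r+1$, it follows that $Y'\le Y-c$. ∎

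### A.7 Proof of Lemma 5.5

At a first index with $z_k<0$, (11) would give $q_k<0$. All later values of $z$ would then be negative, contradicting $z_N=0$. Hence all $z_k$ are nonnegative, and $x_k=z_k+v_k+w_{k-1}$ satisfies $x_k\ge\sigma_k^+$ for $k<N$. By Lemma 5.2(b), the sequences solve the closed loop. Finally, $v_N=-v_0$ and $x_N=v_N+w_{N-1}=-x_0$, so the claim follows by symmetry. ∎

### A.8 Proof of Proposition 4.4

Let $T=L=1$, $a=\max\{U-W,\frac12\}$, and $\epsilon=\frac38-\frac a2\in(0,\frac18]$. Define
$$d(t)=a+\min\big\{2,\operatorname{dist}(t,[-\tfrac12,0])\big\}$$
on $[-3,5]$ and extend it periodically. Since $W\ge2$, the disturbance $w=U-d$ is admissible. Start, after a shift of time, from $x_{-3}=0$ and $b_{-3}=a+2$. Lemma 5.2 gives the following values, with item (b) applying at $k=0$ and item (a) at the other steps up to $k=1$.

| $k$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
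|---|---|---|---|---|---|---|
| $d_k-a$ | $15/8$ | $1$ | $1/8$ | $1/2$ | $3/2$ | $2$ |
| $b_k$ | $a+2$ | $a+2$ | $a+15/8$ | $a+1$ | $7/8-\epsilon$ | $a+1/2-\epsilon$ |
| $x_k$ | $0$ | $1/8$ | $7/8$ | $7/8$ | $3/8-a$ | $-1-\epsilon$ |

Thus $|x_2|>1$. Since $z_2=0$ and $\sigma_2^->1$, the next step gives $z_3,q_3\in[-\epsilon,0]$. Then $x_3=z_3+q_3-\frac12\in[-\frac34,-\frac12]$ and $\sigma_3^->\frac78$, so $z_4=0$ and $x_4=-z_3\in[0,\frac18]$. Item (a) applies once more and yields $x_5=0$, $b_5=a+2$. The solution is hence periodic. ∎

### A.9 Proof of Proposition 4.5

By scaling, it suffices to find an example with $T=k_2=1$, $L<1$, and $k_1>\sqrt2$. Let $Y=9M^2$ and let $N$ be large. In Lemma 5.5, take $b_0=N-1$, so that $b_N=\frac14$ and $2U=N-\frac34$. For $t\in[-\frac12,N+\frac12]$, define
$$U-\bar w\big(t-\tfrac32\big)=\max\big\{N-1-Y-t,\ M,\ t-N+Y+\tfrac14\big\}.$$
This extends to a function with $\bar w(t+N)=-\bar w(t)$, slope at most $1$, and $|\bar w|\le U-M$. Put $w=L\bar w$. For $0<L\le1$, the sequence $q_k$ is nonincreasing, and $d\ge1$ gives $q_k\le c_k$.

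First evaluate the recursion for $L=1$ and $k_1=\sqrt2$. For $1\le k\le j:=N-Y-M-2$, one has $q_k=Y\le c_k$. Hence $z_j\to Y^2/2$ as $N\to\infty$. Bounding the minimum in (11) by $c_k$ for $k>j$ gives
$$\begin{aligned}z_N&\ge z_j+b_j-b_N-\sum_{k=j+1}^Nd_{k-2}\\&=z_j+Y+M+\tfrac34-M(Y+M+2)-\tfrac18-\tfrac12\big(Y+\tfrac34-M\big)^2\\&\ge z_j-\tfrac12Y^2+\tfrac14Y-2M^2.\end{aligned}$$
Fix $N$ so large that $z_N>0$. Also, $q_N=-Y$ and $x_0=Y+1$. By continuity, $z_N>0$, $q_N<0$, and $x_0\ge M$ remain true for some $L<1$.

Keep this $L$ and increase $k_1$. From (11) and $q_k\le\min\{q_1,c_k\}$, induction gives $z_k\le q_1^2/k_1^2$. Hence $z_N\le z_{N-1}+q_N<0$ for large $k_1$. Some $k_1>\sqrt2$ therefore gives $z_N=0$, and Lemma 5.5 completes the proof. ∎
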